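\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Truthful-in-Expectation $(1-\epsilon)$-Optimal Mechanism for Cloud
Resource Provisioning with Small Bids: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud that assembles virtual machines (VMs) on request must decide whom to
serve and what to charge. The main theorem of Zhang, Wu, Li and Lau asserts
that, for a fixed number $J$ of resources and sufficiently small bids, an
auction can be truthful, polynomial-time and $(1-\epsilon)$-optimal in social
welfare, all in expectation. Their argument rests on the smoothed analysis of
Pareto sets. This paper gives an elementary proof of the same guarantees, using
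a simpler auction with three modules: (1) a linear program that leaves an
$\epsilon$ fraction of each resource in reserve, (2) one lottery per user, read
off an optimal vertex, and (3) VCG payments. At a vertex at most $J$ lotteries
are nontrivial, and the reserve covers them whatever they draw. We assume that
no bid demands more than an $\epsilon/J$ fraction of any resource, which is
weaker than the original assumption. The expected running time is polynomial in
the input length, even when $J$ and $\epsilon$ are part of the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Virtualization lets a cloud provider build VMs to order, with the mix of CPU,
memory and storage that each job needs and in the data centers that its owner
prefers. There are too many such bundles for a price list, so it is natural to
sell them by auction. With $K$ resource types in $D$ data centers, the
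auctioneer faces $J=KD$ capacity constraints, and each user offers several
alternative bids, of which at most one may win.

The difficulty lies in reconciling incentives with computation. VCG payments
\cite{vcg} elicit true valuations when welfare is maximized exactly, but exact
maximization here is a multidimensional knapsack problem. Zhang, Wu, Li and Lau
\cite{zwll} address this for fixed $J$, assuming that each bid demands at most
a fraction
\begin{equation}\label{eqn:old}
\frac{1}{2J(2+1/\epsilon)}=\frac{1}{2+4\epsilon}\cdot\frac{\epsilon}{J}
\end{equation}
of each resource. Their main result \cite[Theorem~7]{zwll} is an auction that
is, in expectation, (i) truthful, (ii) polynomial-time and (iii)
$(1-\epsilon)$-optimal. It perturbs prices and demands at random, enumerates
Pareto optimal allocations, and compensates for the price perturbation by a
second randomization. Its running time depends on a deep moment bound of
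Brunsch and R\"oglin \cite{br}.

This paper obtains (i)--(iii) from a counting argument, for every $J$ and with
the fraction \eqref{eqn:old} relaxed to $\epsilon/J$. There are three steps.

{\em First}, we solve the linear relaxation with all capacities multiplied by
$1-\epsilon$. Scaling the true optimum shows that this costs at most an
$\epsilon$ fraction of the welfare. Counting constraints shows that a vertex
solution is integral for all but $J$ users.

{\em Next}, every user draws a bid according to its fractional solution. The
exceptional users together need at most a fraction
$J\cdot\epsilon/J=\epsilon$ of each resource, which is what was held back.
Every outcome is therefore feasible.

{\em Finally}, since no outcome has to be repaired, the expected allocation is
exactly the optimum of the linear program, and VCG payments apply.

We prove the theorem in the form announced in the abstract of \cite{zwll}:
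there is an explicit auction with properties (i)--(iii). We do not reanalyze
the particular pseudocode of \cite{zwll}, which as printed needs correction
when users submit several bids (Appendix~\ref{sec:examples}). The one
algorithmic result we import is that linear programs can be solved in
polynomial time. For fixed $J$, the setting of \cite{zwll}, even this can be
avoided (Appendix~\ref{sec:fixed}).

Sec.~\ref{sec:related} credits earlier work and Sec.~\ref{sec:model} fixes the
model. The whole proof is in Sec.~\ref{sec:auction}. Sec.~\ref{sec:eval}
compares the two auctions, and Sec.~\ref{sec:conclusion} closes the paper.

\section{Related Work}
\label{sec:related}

Truthful allocation of a few kinds of resources has been approached through
dynamic programming. Mashayekhy {\em et al.}~\cite{mng} give a truthful PTAS
for VM provisioning, whose running time can be exponential in $1/\epsilon$.
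Krysta {\em et al.}~\cite{ktv} give a deterministic truthful FPTAS for a
constant number of goods, but it may exceed the supplies by a factor
$1+\epsilon$. Zhang {\em et al.}~\cite{zwll} respect the supplies, and build on
the perturbation method of Dughmi and Roughgarden \cite{dr}.

On the incentive side, the closest work is that of Lavi and Swamy \cite{ls}.
They run VCG on a linear relaxation and implement the scaled optimum as a
lottery, an instance of the maximal-in-distributional-range (MIDR) principle
\cite{dd}. Our payment rule and its analysis are theirs. Their framework is
also the most direct existing alternative to smoothed analysis that we know of.
It requires an algorithm that certifies the integrality gap, followed by a
convex decomposition computed with the ellipsoid method (see \cite{emr} for a
more practical variant). Nguyen {\em et al.}~\cite{npv} decompose fractional
assignments into lotteries over nearly feasible ones when bundles contain few
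items. Archer {\em et al.}~\cite{aptt} shrink the supplies and round
independently, for single-parameter bidders, and must then deal with occasional
overflow. Such concentration arguments call for relative demands of order
$\epsilon^2$ or less, which \eqref{eqn:old} does not supply as $\epsilon\to0$.
Our proof needs no decomposition, concentration bound or repair.

The key technique comes from separable optimization. That $J$ coupling
constraints leave only about $J$ components fractional is the Shapley--Folkman
phenomenon, used by Aubin and Ekeland \cite{ae} and by Bertsekas
{\em et al.}~\cite{blsp}. Lemma~\ref{lem:vertex} is a standard form of it.
Vujanic {\em et al.}~\cite[Sec.~3.1]{vujanic} secure feasibility by contracting
each resource by $J$ times the largest individual range of consumption. This is
the reserve we use, although they do not consider incentives. Milgrom and Watt
\cite{mw} use related ideas in nonconvex markets and obtain asymptotic
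incentive compatibility.

The ingredients are thus known. The contribution here is to observe that the
reserve of \cite{vujanic} makes the decomposition step of \cite{ls}
unnecessary, and that the assumption of \cite{zwll} already pays for this
reserve.

\section{System Model}
\label{sec:model}

\subsection{Cloud Resource Auction}

The model is that of \cite{zwll}. Write $[X]=\{1,\ldots,X\}$. A {\em resource}
$j\in[J]$ is one of the $J=KD$ pairs of a resource type and a data center, and
has capacity $c_j>0$. There are $W$ users, who submit $N\ge W$ bids in total.
Bid $i$ names a bundle of VMs that needs $R_i^j\ge0$ units of resource $j$, and
a price $b_i\ge0$. Its owner privately values the bundle at $v_i\ge0$. A user
who wins bid $i$ and pays $p_i$ has utility $v_i-p_i$. A user who wins nothing
pays nothing. All inputs, including $\epsilon\in(0,1)$, are rational numbers
written in binary.

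It is convenient to give each user an extra {\em null bid}, with price,
valuation and demands all zero, which stands for losing. Let $\mathcal{B}_w$ be
the set of bids of user $w$, the null bid included. Vectors are indexed by all
$N+W$ bids.

Our {\em small bid assumption}, which follows from the bound \eqref{eqn:old}
assumed in \cite{zwll}, is
\begin{equation}\label{eqn:small}
R_i^j\le \frac{\epsilon}{J}\,c_j\quad\text{for all bids $i$ and all }j\in[J].
\end{equation}

\subsection{Goals of Mechanism Design}

Under truthful bidding, the optimal social welfare $OPT$ is the value of the
integer linear program (ILP)
\begin{equation}\label{eqn:ilp}
\begin{aligned}
\text{maximize}\quad&\vec b^{\,T}\vec x\\
\text{subject to}\quad
&\textstyle\sum_i R_i^jx_i\le c_j,&&\forall j\in[J],\\
&\textstyle\sum_{i\in\mathcal{B}_w}x_i=1,&&\forall w\in[W],\\
&x_i\in\{0,1\},&&\forall i.
\end{aligned}
\end{equation}
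The auction must always output a feasible solution of \eqref{eqn:ilp}, and it
has three goals. (i) {\em Truthfulness in expectation}: whatever the others
bid, user $w$ maximizes its expected utility by reporting $b_i=v_i$ for all
$i\in\mathcal{B}_w$. (ii) {\em Computational efficiency}: the expected running
time is polynomial. (iii) {\em Near-optimal social welfare}: under truthful
bidding, the expected welfare is at least $(1-\epsilon)OPT$. Expectations are
over the auction's own coin flips.

\section{Auction Design}
\label{sec:auction}

We optimize exactly over a polytope that does not depend on the prices, turn
the optimum into a lottery, and then price the lottery.

\subsection{A Linear Program with Reserved Capacity}

Let $Q$ be the set of vectors $\vec x\ge\vec 0$ that satisfy
\begin{equation}\label{eqn:Q}
\begin{aligned}
\textstyle\sum_i R_i^jx_i&\le(1-\epsilon)c_j,&&\forall j\in[J],\\
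\textstyle\sum_{i\in\mathcal{B}_w}x_i&=1,&&\forall w\in[W].
\end{aligned}
\end{equation}
This is a polytope. It contains the vector $\vec x^{\,0}$ that accepts exactly
the null bids. Call user $w$ {\em split} at $\vec x\in Q$ if $x_i>0$ for at
least two bids $i\in\mathcal{B}_w$.

\begin{lemma}\label{lem:vertex}
At a vertex of $Q$, at most $J$ users are split.
\end{lemma}
\begin{proof}
A vertex has at least as many tight constraints as coordinates. Only the $W+J$
constraints \eqref{eqn:Q} are not of the form $x_i\ge0$, so at most $W+J$
coordinates are positive. Each of the $W$ users owns at least one positive
coordinate, and each split user owns at least two.
\end{proof}

\subsection{The Randomized Allocation Algorithm}

Let $\vec x$ be any vertex of $Q$ that maximizes $\vec b^{\,T}\vec x$ over $Q$.
Each user $w$ receives one bid from $\mathcal{B}_w$, bid $i$ being drawn with
probability $x_i$. Let $\vec y$ be the indicator vector of the drawn bids, so
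that $E[\vec y]=\vec x$.

\begin{lemma}\label{lem:alloc}
Under \eqref{eqn:small}, $\vec y$ is always feasible for ILP \eqref{eqn:ilp},
and $E[\vec b^{\,T}\vec y]\ge(1-\epsilon)OPT$.
\end{lemma}
\begin{proof}
On the bids of users who are not split, $\vec y$ agrees with $\vec x$, so these
users consume at most $(1-\epsilon)c_j$ of resource $j$. By
Lemma~\ref{lem:vertex} and \eqref{eqn:small}, the split users consume at most
$J\cdot\epsilon c_j/J=\epsilon c_j$. Hence $\vec y$ is feasible.

If $\vec x^{\,*}$ is optimal for \eqref{eqn:ilp}, then
$(1-\epsilon)\vec x^{\,*}+\epsilon\vec x^{\,0}$ lies in $Q$ and has value
$(1-\epsilon)OPT$. Hence
$E[\vec b^{\,T}\vec y]=\vec b^{\,T}\vec x\ge(1-\epsilon)OPT$.
\end{proof}

\subsection{Payments and the Complete Auction}

Let $\vec b_{-w}$ be $\vec b$ with all prices of user $w$ replaced by zero.
Define
\begin{equation}\label{eqn:vcg}
\begin{gathered}
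H_w=\max_{\vec z\in Q}\vec b_{-w}^{\,T}\vec z,\qquad
\pi_w=H_w-\vec b_{-w}^{\,T}\vec x,\\
\beta_w=\sum_{i\in\mathcal{B}_w}b_ix_i.
\end{gathered}
\end{equation}
Here $\pi_w$ is the VCG price of the lottery given to $w$, and $\beta_w$ is its
declared value. As in \cite{ls}, we collect $\pi_w$ in proportion to the price
of the drawn bid: if $w$ receives bid $i$, it pays
\begin{equation}\label{eqn:pay}
p_i=b_i\,\pi_w/\beta_w\qquad(p_i=0\text{ if }\beta_w=0).
\end{equation}
Alg.~\ref{alg:auction} lists the steps.

\begin{algorithm}[t]
\caption{The Reserved-Capacity Auction}
\label{alg:auction}
\KwIn{$\epsilon,\ \vec b,\ \vec R,\ \vec c$}
\KwOut{allocation $\vec y$ and payments $\vec p$}
Find a vertex $\vec x$ of $Q$ that maximizes $\vec b^{\,T}\vec x$\;
Give each user $w$ one bid $i\in\mathcal{B}_w$, drawn with probability $x_i$\;
Charge each user according to \eqref{eqn:vcg} and \eqref{eqn:pay}\;
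\end{algorithm}

\begin{theorem}\label{thm:main}
Under the small bid assumption \eqref{eqn:small}, and in particular under that
of \cite{zwll}, Alg.~\ref{alg:auction} always outputs a feasible allocation, is
truthful in expectation, and has expected social welfare at least
$(1-\epsilon)OPT$. Its expected running time is polynomial in the input length.
Every accepted bid $i$ pays between $0$ and $b_i$, so losers pay nothing.
\end{theorem}

\begin{proof}
Feasibility and welfare are Lemma~\ref{lem:alloc}.

{\em Payments.} Since $\vec x$ maximizes $\vec b^{\,T}\vec x$ over $Q$ and
$\vec b_{-w}\le\vec b$,
\[
\vec b_{-w}^{\,T}\vec x\;\le\;H_w\;\le\;\vec b^{\,T}\vec x
\;=\;\vec b_{-w}^{\,T}\vec x+\beta_w .
\]
Thus $0\le\pi_w\le\beta_w$, which gives $0\le p_i\le b_i$. The expected payment
of $w$ is $\sum_{i\in\mathcal{B}_w}x_ip_i=\pi_w$. This includes the case
$\beta_w=0$, where both sides vanish.

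{\em Truthfulness.} Fix the prices of the other users. Whatever $w$ reports,
its expected utility is
\begin{equation}\label{eqn:util}
\sum_{i\in\mathcal{B}_w}v_ix_i-\pi_w
=\Big(\sum_{i\in\mathcal{B}_w}v_ix_i+\vec b_{-w}^{\,T}\vec x\Big)-H_w,
\end{equation}
where $\vec x\in Q$ is the point chosen in line~1. Neither $Q$ nor $H_w$
depends on the prices of $w$. If $w$ reports truthfully, the expression in
parentheses is the objective that line~1 maximizes over $Q$. So no other report
does better.

{\em Running time.} The auction optimizes $W+1$ linear functions over $Q$. An
optimal vertex of a polytope given by rational linear constraints can be found
in time polynomial in the input length \cite{gls}. Each draw in line~2 needs
one uniform integer below a common denominator of the $x_i$. That denominator
has polynomially many bits, and rejection sampling with fair coins takes at
most two trials on average.
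\end{proof}

\section{Performance Evaluation}
\label{sec:eval}

The comparison in this section is analytical. Nothing in it, or in the
appendices, is needed for Theorem~\ref{thm:main}.

\subsection{Approximation Ratio}

If the bids satisfy the bound \eqref{eqn:old} of \cite{zwll}, they satisfy
\eqref{eqn:small} with $\epsilon/(2+4\epsilon)$ in place of $\epsilon$. Run
with that parameter, Alg.~\ref{alg:auction} achieves the ratio
$1-\epsilon/(2+4\epsilon)>1-\epsilon/2$. On the instances covered by
\cite{zwll}, the bound on the welfare loss is thus more than halved.

\subsection{Running Time}

For fixed $J$, Zhang {\em et al.}\ state an expected
$O(N^{8J+1}/\epsilon^{2J})$ steps per allocation, with arithmetic counted at
unit cost. Theorem~\ref{thm:main} counts bit operations, and the degree of its
polynomial does not depend on $J$. The auction is also polynomial in the
unit-cost model.

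\begin{proposition}\label{prop:fixed}
For fixed $J$, Alg.~\ref{alg:auction}, payments included, can be implemented
with $O(N^{2J+2})$ arithmetic operations and comparisons and at most $J$ random
draws, regardless of $\epsilon$.
\end{proposition}

Appendix~\ref{sec:fixed} proves this by direct enumeration. Faster algorithms
for linear programs of this shape are known \cite{zemel}.

\section{Concluding Remarks}
\label{sec:conclusion}

When each bid asks for at most an $\epsilon/J$ fraction of each resource, an
$\epsilon$ reserve can hold any $J$ bids, and a vertex of the linear relaxation
leaves at most $J$ users undecided. These two facts turn fractional VCG into a
feasible auction that is truthful, polynomial-time and $(1-\epsilon)$-optimal
in expectation. They replace the perturbations, the Pareto enumeration, the
moment bound and the bid-dropping argument of \cite{zwll}. Nothing about VMs is
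used, so the proof applies to any packing auction with explicitly listed
alternative bids that satisfy \eqref{eqn:small}.

\appendices

\section{Proof of Proposition~\ref{prop:fixed}}
\label{sec:fixed}

\begin{proof}
Only split users need a draw, and there are $W+1\le N+1$ linear programs. It
suffices to find an optimal vertex of $Q$ in $O(N^{2J+1})$ operations.

Add a slack variable of price zero to each capacity constraint. The resulting
$W+J$ equations have full row rank, because the null bids and slacks form an
identity matrix. Number the variables from $1$ and break ties by the usual
lexicographic rule: put $\tilde b_i=b_i+t^i$ for a symbol $t$, and compare
polynomials by their values at small $t>0$. As there are finitely many bases,
some feasible basis $F$ has nonpositive reduced costs for all small $t>0$.
Letting $t\to0$ shows that its vertex is optimal for $\vec b$. The reduced cost
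of a nonbasic variable $i$ contains $t^i$ with coefficient $1$, so it is
strictly negative.

Every user has a variable in $F$. Call the user {\em simple} if it has exactly
one, and let $S$ be $F$ without the variables of the simple users. If $u$ users
are not simple, then $2u\le|S|=J+u$, so $|S|\le2J$. Let $A_S$ be the submatrix
with columns $S$ whose rows are the capacity rows and the rows of the users
meeting $S$. Expanding the determinant of the basis along the rows of the
simple users shows that $A_S$ is nonsingular.

The set $S$ determines the vertex. The columns in $S$ vanish outside the rows
of $A_S$, so solving $A_S^T(\lambda,\mu)=\tilde b_S$ gives the dual prices
$\lambda_j$ of the capacity rows. Since nonbasic reduced costs are strictly
negative, the basic bid of a simple user $w$ is the unique maximizer of
$\tilde b_i-\sum_j\lambda_jR_i^j$ over $\mathcal{B}_w$, and its variable equals
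$1$. The variables in $S$ then solve a linear system with matrix $A_S$. All
polynomials involved have $O(J)$ terms, so this takes $O(N)$ operations for
fixed $J$.

Apply this procedure to each of the $O(N^{2J})$ sets $S$ of at most $2J$
variables, treating the users that do not meet $S$ as simple. Discard $S$
unless $A_S$ is square and nonsingular and the resulting point is nonnegative.
Every surviving point is a basic feasible solution, and the vertex of $F$ is
among them. Return one that maximizes $\vec b^{\,T}\vec x$.
\end{proof}

\section{The Original Pseudocode with Several Bids per User}
\label{sec:examples}

Two examples explain why we prove the guarantees of \cite[Theorem~7]{zwll} for
a different auction. They concern the arXiv version as printed, and we do not
claim that the defects are beyond repair. In both, $J=1$, so that no demand is
perturbed, and the capacity is large enough for \eqref{eqn:old}.

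{\em Allocation.} Let bids $1,2,3$ have (price, demand) equal to $(2,2)$,
$(3,1)$ and $(4,3)$. One user owns bid $1$ and another owns bids $2$ and $3$.
The set $\{1,3\}$ has value $OPT=6$, and every other feasible set has value at
most $5$. Each perturbed price exceeds $(1-\epsilon/2)b_i$ by an amount in
$[0,\epsilon]$. For $\epsilon<1/6$, the set $\{2\}$ therefore dominates
$\{1\}$, which Algorithm~1 of \cite{zwll} prunes after the second bid. So
$\{1,3\}$ is never generated, and the welfare is at most
$5<(1-\epsilon)OPT$.

{\em Payments.} The payment rule of \cite{zwll} zeroes the price of the winning
bid but keeps its owner's other prices. Take a single user with two bids,
valued at $2$ and $1$. As $\epsilon\to0$, truthful bidding wins the first bid
at price $1$ with probability tending to one, while reporting $(2,0)$ wins it
at price $0$. Payments are bounded, so the expected utilities tend to $1$ and
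$2$ respectively, and the lie is profitable for small $\epsilon$. This is why
\eqref{eqn:vcg} zeroes all prices of a user at once.

\end{document}
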